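\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\U}{\mathcal{U}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Pm}{\mathcal{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sign}{\operatorname{sign}}

\title{Lipschitz Monomial Matrix Group Equivariant\\ Neural Functional Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A neural functional network that processes a ReLU network should commute with permutations and positive rescalings of the hidden neurons. Tran et al.\ determined the affine layers with this symmetry, and later work constructed polynomial ones. In this paper, we determine all locally Lipschitz equivariant layers, on the whole weight space and for every depth, width and number of channels. They are exactly the layers obtained by applying a locally Lipschitz permutation equivariant map to certain flows, each computed by a forward and a backward pass, and multiplying the result by a sum of path weights. The correspondence also preserves every H\"older exponent. For Lipschitz layers, the constants in both directions are independent of the widths, and passing from the layer to its representing map costs a factor of at most $4$ at any depth. The feedforward structure is essential: the underlying factorization fails for the rescaling group of a recurrent graph on three vertices. We obtain division-free, exactly equivariant networks that approximate every locally Lipschitz layer with controlled Lipschitz constants. We also prove that this is impossible for stacks of polynomial layers and ReLU activations between weight spaces, of any degree and depth.
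\end{abstract}

\section{Introduction}

Neural functional networks (NFNs) take the weights of another network as input \cite{navon,zhou}. For a ReLU network, permuting the hidden neurons and rescaling them by positive numbers changes the weights but not the function. These transformations form a group $G$ of monomial matrices. Tran et al.\ \cite[Theorem~5.1]{tran} found all affine $G$-equivariant maps between weight spaces and built Monomial-NFNs from them.

Such maps are few. In particular, a weight between two hidden neurons can be updated only from its own value, and \cite{tran} asks for nonlinear layers to remove this restriction. Nonlinear layers have been built from polynomials \cite{vo} and from message passing \cite{kalo}. However, a layer assembled from linear maps, products, smooth functions, ReLU and max pooling is in general neither polynomial nor differentiable. It is \emph{locally Lipschitz}, that is, Lipschitz on bounded sets. To our knowledge, the equivariant maps in this class have not been characterized. The usual way to remove a scaling symmetry is to normalize the weights, but no such normalization is Lipschitz near networks with dead neurons (Remark~\ref{rem:normal}).

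\textbf{Contribution.} We extend the classification of \cite{tran} from affine layers to all locally Lipschitz layers. Our results are as follows.
\begin{enumerate}
\item We give one formula that produces exactly the locally Lipschitz $G$-equivariant layers from the locally Lipschitz permutation equivariant maps. The same formula does so for H\"older and for continuous layers. No weights are excluded, and the Lipschitz estimates in both directions are independent of widths and channels (Theorem~\ref{thm:main}).
\item We obtain the corresponding classification of invariant layers, with constant $2$ (Theorem~\ref{thm:inv}). We also obtain approximation by exactly equivariant, division-free networks whose Lipschitz constants stay bounded as the error tends to zero (Corollary~\ref{cor:approx}).
\item We show that the new layers cannot be reached from polynomial ones. Stacks of differentiable equivariant layers and ReLU activations between weight spaces miss a simple locally Lipschitz layer by a constant, already on two inputs (Theorem~\ref{thm:stack}).
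\end{enumerate}

\textbf{Organization.} Section~\ref{sec:related} discusses related work. Section~\ref{sec:graphs} states the main estimate, which concerns invariant functions on graphs. Section~\ref{sec:weights} attaches graphs and flows to a weight space. Section~\ref{sec:layers} classifies the equivariant and invariant layers, and Section~\ref{sec:compare} compares them with linear and polynomial layers. The proofs are in the Appendix.

\section{Related Work}\label{sec:related}

\textbf{Equivariant Neural Functional Networks.} The permutation equivariant linear layers were found in \cite{navon,zhou}, and the $G$-equivariant ones in \cite{tran}. The closest continuation of \cite{tran} is by Vo et al.\ \cite{vo}, who find the equivariant maps in the span of a chosen family of polynomials. ScaleGMN \cite{kalo} is scale equivariant and can simulate forward and backward passes. Quasi-equivariant networks \cite{quasi} gain expressivity by weakening equivariance. Dayan, Eitan and Maron \cite{dayan} prove universality theorems for permutation equivariant NFNs and leave scaling outside their scope.

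\textbf{Rescaling Invariants of ReLU Networks.} Path products, the path norm and normalization by incoming path norms are standard tools \cite{neyshabur,stock,gonon}. The flow in Eq.~\eqref{eq:flow} is a signed version of the synaptic flow score of Tanaka et al.\ \cite{tanaka}. The closest estimate to ours is by Gonon et al.\ \cite{gonon}: for weights with matching signs, the function computed by a ReLU network is Lipschitz in the path products. We prove a bound of this kind for every Lipschitz invariant or equivariant map, without a sign condition, and with one feature per weight instead of one per path. Another approach is to balance the weights \cite{enorm}; the balanced weights are homeomorphic to the invariant-theoretic quotient by rescalings \cite{leroy}. Normal forms for nonzero inputs under independent rescalings appear in \cite{kim}. For compact groups, \cite{dym} studies when canonicalizations and frames preserve continuity.

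\textbf{Factorization Through Invariants.} Schwarz \cite{schwarz} proved that smooth invariants of a compact group are smooth functions of polynomial invariants, and Luna \cite{luna} studied the reductive case. The topology of the quotient is described in \cite{rs}, and for tori by the moment map \cite[Section~4.2]{fulton}, of which our flow is an instance. The merely continuous case of our classification belongs to this classical circle of ideas, as does the passage to the kernel of a character. The new point is that H\"older and Lipschitz bounds are preserved. Polynomial invariants do not preserve them even for the group $\{\pm1\}$, since $|x|$ is not a Lipschitz function of $x^2$. See \cite{cahill} for the Lipschitz theory of isometric actions.

\section{Scaling Invariant Functions on Levelled Graphs}\label{sec:graphs}

\subsection{Levelled Graphs and Flows}

\begin{definition}
A \emph{levelled graph of depth $\ell$} is a finite directed multigraph $\Gamma$ with a root $o$, in which every other vertex has a level in $\{1,\dots,\ell-1\}$, an incoming arrow and an outgoing arrow. Every arrow between non-root vertices must strictly increase the level. A \emph{circuit} is a directed path of positive length from $o$ to $o$ that does not meet $o$ in between. It has at most $\ell$ arrows.
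\end{definition}

An arrow $e$ goes from $s(e)$ to $t(e)$. Let $\R^\Gamma$ be the space of real weights $x=(x_e)$ on the arrows. A \emph{scaling} is a family of numbers $d_w>0$, indexed by the vertices, with $d_o=1$. It acts by $(dx)_e=d_{t(e)}x_e/d_{s(e)}$. The \emph{row} of $x$ at a vertex $w$ is $x_{\to w}=(x_e)_{t(e)=w}$. We put
\[
\|x\|=\max_w\|x_{\to w}\|_1,\qquad
D_r=\{x:\ \|x_{\to w}\|_1\le1\text{ for }w\ne o,\ \ \|x_{\to o}\|_1\le r\}.
\]

The weight of a path $\gamma$ is $|x|^\gamma=\prod_{e\in\gamma}|x_e|$. The \emph{path norm} $m(x)$ is the total weight of the circuits. For $w\neq o$, let $p_w$ and $q_w$ be the total weights of the simple paths from $o$ to $w$ and from $w$ to $o$. With $p_o=q_o=1$, we have
\begin{equation}\label{eq:rec}
p_w=\sum_{t(e)=w}|x_e|\,p_{s(e)},\quad q_w=\sum_{s(e)=w}|x_e|\,q_{t(e)}\quad(w\ne o),\qquad m=\sum_{t(e)=o}|x_e|\,p_{s(e)}.
\end{equation}
The \emph{flow} of $x$ is the vector $\varphi(x)\in\R^\Gamma$ with entries
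\begin{equation}\label{eq:flow}
\varphi(x)_e=p_{s(e)}\,x_e\,q_{t(e)}=\sign(x_e)\sum_{\text{circuits }\gamma\ni e}|x|^\gamma .
\end{equation}
Both $m$ and $\varphi$ are invariant under scalings, and $m\le\|\varphi\|_1\le\ell m$.

\subsection{Invariant Functions Are Controlled by Flows}

On output spaces, $|\cdot|$ denotes the maximum norm. A \emph{modulus} of a map $F$ on a set is a continuous, concave, nondecreasing function $\omega$ with $\omega(0)=0$ such that $|F(x)-F(y)|\le\omega(\|x-y\|)$ on that set. Every continuous map on a compact set has one.

\begin{proposition}\label{prop:key}
Let $\Gamma$ be a levelled graph of depth $\ell$ and let $r>0$. Let $F\colon\R^\Gamma\to\R^k$ be continuous and invariant under scalings, with modulus $\omega$ on $D_{r+1}$. If $m(x),m(y)\le r$, then
\[
|F(x)-F(y)|\le 2\ell\,\omega\!\left(\frac{\|\varphi(x)-\varphi(y)\|_1}{\ell}\right).
\]
In particular, if $F$ is $\Lambda$-Lipschitz on $D_{r+1}$, then $|F(x)-F(y)|\le2\Lambda\|\varphi(x)-\varphi(y)\|_1$.
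\end{proposition}

The proof is in Appendix~\ref{app:key}. The next example shows that such an estimate is not a general property of scaling groups.

\begin{example}\label{ex:cycle}
Take three vertices $i\in\mathbb Z/3$, with arrows $i\to i+1$ and $i+1\to i$ whose weights have absolute values $a_i$ and $b_i$. The scaling invariant polynomials in $(a,b)$ are generated by the weights of the simple cycles: $t_i=a_ib_i$, $A=a_1a_2a_3$ and $B=b_1b_2b_3$. Put
\[
F=\frac{A}{A+B}\,\min_it_i,
\]
with $F=0$ when $\min_it_i=0$. This function is continuous and invariant. For positive $a,b$ we have $|\partial F/\partial a_i|\le2b_i$ and $|\partial F/\partial b_i|\le2a_i$ almost everywhere, so $F$ is locally Lipschitz.

Compare the points $a_i=b_i=\delta$ and $a_i=2\delta$, $b_i=\delta/2$. They have the same $t_i$, so every invariant polynomial changes by $O(\delta^3)$. However, $F$ changes from $\delta^2/2$ to $64\delta^2/65$. Hence $F$ is not a locally Lipschitz function of any finite family of these polynomials.
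\end{example}

\section{Weight Spaces and Their Flows}\label{sec:weights}

\subsection{Weight Spaces as Levelled Graphs}

We use the weight spaces of \cite{tran}, which cover fully connected and convolutional networks. Fix $L\ge2$ and widths $n_0,\dots,n_L$. An element $U\in\U$ consists of weights $W^{(i)}_{jk}\in\R^{w_i}$ and biases $b^{(i)}_j\in\R^{b_i}$, where $1\le i\le L$, $1\le j\le n_i$ and $1\le k\le n_{i-1}$. A second weight space $\U'$ has the same depth and widths, but its channel dimensions $w_i',b_i'\ge1$ may differ from $w_i,b_i\ge1$.

Let $\V_i$ be the set of neurons in the hidden layer $i$. Identify all input and output neurons with one root $o$, and put $\V_L=\{o\}$. Each scalar coordinate of $W^{(i)}_{jk}$ is an arrow from neuron $k$ of layer $i-1$ to neuron $j$ of layer $i$. Each scalar coordinate of $b^{(i)}_j$ is an arrow from $o$ to neuron $j$ of layer $i$. This defines a levelled graph $\Gamma$ of depth $L$ with $\U=\R^\Gamma$. The group of \cite[Theorem~5.1]{tran} is
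\[
G=\Delta\rtimes\Pm,
\]
where $\Delta$ is the group of scalings and $\Pm$ permutes the neurons within each hidden layer.

A \emph{block} is a pair $a=(u,v)$ of vertices joined by an arrow from $u$ to $v$. We write $U_a$ for the vector of all coordinates on such arrows. Thus $(dU)_a=\chi_a(d)U_a$ with $\chi_a(d)=d_v/d_u$, and $U_{(o,o)}=b^{(L)}$. The spaces $\U$ and $\U'$ have the same blocks. A map $E\colon\U\to\U'$ is $G$-equivariant exactly when
\[
E_a(dU)=\chi_a(d)E_a(U)\quad\text{and}\quad E_{\pi a}(\pi U)=E_a(U)\qquad(d\in\Delta,\ \pi\in\Pm).
\]
We measure Lipschitz constants of layers in the row norm $\|\cdot\|$, on the compact sets
\[
K_r=\Bigl\{U:\ \prod_{i=1}^LM_i(U)\le r\Bigr\},\qquad M_i(U)=\max\Bigl(1,\ \max_{w\in\V_i}\|U_{\to w}\|_1\Bigr),\qquad r\ge1.
\]
Every bounded set lies in some $K_r$.

\subsection{The Flow of a Block}

Let $a=(u,v)$ with $u\neq v$. Form the graph $\Gamma_a$ by merging $u$ and $v$ and regarding the arrows of the block $a$ as loops at the root. If $u$ or $v$ is $o$, the merged vertex is the root. Otherwise it gets a new level between those of $u$ and $v$. Allowing empty levels, $\Gamma_a$ is a levelled graph of depth $L+1$. We have $\R^{\Gamma_a}=\U$, and the scalings of $\Gamma_a$ are the elements of $\ker\chi_a$. Write $m^a$ and $\varphi^a$ for its path norm and flow. For $a=(o,o)$, put $\Gamma_a=\Gamma$.

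\begin{definition}
For $u\neq v$, let $\rho_a(U)$ be the total weight of the simple paths from $u$ to $v$ in $\Gamma$, and let $\rho_{(o,o)}=1$. If $\rho_a(U)>0$, the \emph{flow of the block $a$} is
\[
\psi_a(U)=\varphi^a(dU)\in\U,\qquad\text{where }d\in\Delta\text{ and }\chi_a(d)=1/\rho_a(U).
\]
It does not depend on the choice of $d$. Put $S_a=\rho_a\psi_a$, and $S_a=0$ where $\rho_a=0$.
\end{definition}

By the recursions \eqref{eq:rec}, $\rho_a$ and $\psi_a$ are computed in $O(\dim\U)$ operations. Throughout, $C$ denotes an absolute constant that may change between occurrences.

\begin{proposition}\label{prop:features}
For every block $a$, the following statements hold.
\begin{itemize}
\item[(i)] The function $\rho_a$ is a polynomial with nonnegative coefficients in the absolute values of the weights. Each $S_a(U)_e$ is $U_e$ times such a polynomial.
\item[(ii)] If $\chi_a(d)=1/\rho_a(U)$, then $m^a(dU)\le(1+m(U))^2$. Hence $\|\psi_a(U)\|_1\le(L+1)(1+m(U))^2$.
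\item[(iii)] For $U,\tilde U\in K_r$, we have $m(U)\le r$, $\rho_a(U)\le2r^2$, and
\[
|\rho_a(U)-\rho_a(\tilde U)|\le CLr^2\|U-\tilde U\|,\qquad \|S_a(U)-S_a(\tilde U)\|_1\le CL^2r^6\|U-\tilde U\|.
\]
Moreover, $\|\varphi(U)-\varphi(\tilde U)\|_1\le2L^2r\|U-\tilde U\|$.
\end{itemize}
\end{proposition}

The proof is in Appendix~\ref{app:features}.

\section{Lipschitz Equivariant and Invariant NFNs}\label{sec:layers}

Let $\mathcal C$ be any one of the following classes of maps: continuous, locally $\alpha$-H\"older for a fixed $0<\alpha<1$, or locally Lipschitz. The results of this section are proved in Appendix~\ref{app:main}.

\subsection{Equivariant Layers}

Given a continuous map $\Phi\colon\U\to\U'$, define the layer $E^\Phi\colon\U\to\U'$ by
\begin{equation}\label{eq:layer}
E^\Phi_a(U)=\begin{cases}\rho_a(U)\,\Phi_a\bigl(\psi_a(U)\bigr)&\text{if }\rho_a(U)>0,\\[2pt] 0&\text{if }\rho_a(U)=0.\end{cases}
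\end{equation}
No scaling symmetry is required of $\Phi$.

\begin{theorem}\label{thm:main}
A map $E\colon\U\to\U'$ is $G$-equivariant and of class $\mathcal C$ if and only if $E=E^\Phi$ for a $\Pm$-equivariant map $\Phi$ of class $\mathcal C$. Moreover, for every $r\ge1$:
\begin{itemize}
\item[(i)] Let $E$ be continuous, $G$-equivariant and $\Lambda$-Lipschitz on $K_{36r^4}$. Then there is a $\Pm$-equivariant $\Phi$ with $\Phi(0)=E(0)$ such that $E=E^\Phi$ on $\{m\le r\}\supseteq K_r$ and
\[
|\Phi(\psi)-\Phi(\tilde\psi)|\le4\Lambda\,\|\psi-\tilde\psi\|_1\qquad\text{for all }\psi,\tilde\psi\in\U.
\]
\item[(ii)] If $\Phi$ is $\Lambda$-Lipschitz for $\|\cdot\|_1$, then $E^\Phi$ is Lipschitz on $K_r$ with constant $CL^2r^6(\Lambda+|\Phi(0)|)$.
\end{itemize}
\end{theorem}

\textbf{Comparison to previous works.} The layers of \cite{tran,vo}, all other polynomial equivariant layers, and their compositions with ReLU are locally Lipschitz. They are therefore special cases of Eq.~\eqref{eq:layer}. The theorem also shows that the flows cannot be replaced by more expressive features of the same regularity: any other locally Lipschitz equivariant construction is again of this form, with a locally Lipschitz $\Phi$.

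\subsection{Invariant Layers}

For invariant layers, the single flow $\varphi$ of $\Gamma$ suffices.

\begin{theorem}\label{thm:inv}
A map $I\colon\U\to\R^k$ is $G$-invariant and of class $\mathcal C$ if and only if $I=f\circ\varphi$ for a $\Pm$-invariant map $f\colon\U\to\R^k$ of class $\mathcal C$.

If such an $I$ is $\Lambda$-Lipschitz on $K_{r+1}$, then on $\{m\le r\}$ it has such a representation in which $f$ is $2\Lambda$-Lipschitz for $\|\cdot\|_1$. Conversely, if $f$ is $\Lambda$-Lipschitz for $\|\cdot\|_1$, then $f\circ\varphi$ is $2L^2r\Lambda$-Lipschitz on $K_r$.
\end{theorem}

\begin{remark}[Normalization loses regularity]\label{rem:normal}
Let $c\colon\U\to\U$ be continuous and $\Delta$-invariant, with $c(U)$ in the closure of $\Delta U$ for every $U$. Let $U_t$ be supported on one path from an input to an output, with weights $t,1,\dots,1$. Since $0$ lies in the closure of $\Delta U_0$, we have $c(U_0)=c(0)=0$. The product of $c(U_t)$ along the path is $t$, so $\|c(U_t)\|\ge t^{1/L}$ for $t>0$. Thus the H\"older exponent of $c$ is at most $1/L$, and $c$ cannot replace $\varphi$ in Theorem~\ref{thm:inv}.
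\end{remark}

\subsection{Approximation by Division-Free Neural Functionals}

If $\Phi$ is a ReLU network, then $\rho_a\Phi_a(S_a/\rho_a)$ is computed by the same network on the input $S_a$, with every bias multiplied by $\rho_a$. By Proposition~\ref{prop:features}(i), $E^\Phi$ then uses only linear maps, products and ReLU. Put $N=\dim\U$ and $H=n_1+\dots+n_{L-1}$.

\begin{corollary}\label{cor:approx}
Let $E$ be continuous and $G$-equivariant, let $r\ge1$, and let $0<\varepsilon<1$. There is a ReLU network computing a $\Pm$-equivariant map $\Phi$ such that $|E^\Phi-E|\le\varepsilon$ on $K_r$.

If $E$ is $\Lambda$-Lipschitz on $K_{36r^4}$, the network can be chosen with $O(\varepsilon^{-(N-H)})$ nonzero weights and so that $E^\Phi$ is $CL^2r^6(\Lambda+|E(0)|)$-Lipschitz on $K_r$. The constant in the size bound depends on $\U$, $\U'$, $r$ and $\Lambda$.
\end{corollary}

\section{Comparison with Linear and Polynomial Layers}\label{sec:compare}

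Call a layer $E$ \emph{local} if each $E_a(U)$ depends only on $U_a$. Entrywise ReLU is local. The next statement explains why Lipschitz bounds are imposed only on bounded sets.

\begin{proposition}\label{prop:local}
Every $G$-equivariant layer that is uniformly continuous on all of $\U$ is local.
\end{proposition}

A local layer is equivariant exactly when its block maps are shared along $\Pm$-orbits and are positively homogeneous for $a\ne(o,o)$. If they are affine, this is the classification in \cite[Theorem~5.1]{tran}. The locality found there is therefore forced by uniform continuity alone.

Polynomial layers need not be local, but they have a different limitation.

\begin{theorem}\label{thm:stack}
Let $L\ge3$ and $n_1\ge2$. There are a locally Lipschitz $G$-equivariant map $E^*\colon\U\to\U'$ and two inputs $U^1,U^2$ with $|E^*(U^1)|=|E^*(U^2)|=1$ such that the following holds. Let $F\colon\U\to\U'$ be a finite composition of continuous $G$-equivariant layers between weight spaces with arbitrary channel dimensions, each of which is differentiable or local. Then
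\[
\max_{j=1,2}|F(U^j)-E^*(U^j)|\ge1.
\]
\end{theorem}

On these inputs, no stack of polynomial layers and ReLU activations does better than the zero map, while Eq.~\eqref{eq:layer} represents $E^*$ exactly. Both results are proved in Appendix~\ref{app:compare}.

\section{Conclusion}

We have classified the locally Lipschitz and H\"older layers that are equivariant to permutations and positive rescalings of neurons. Flows remove the scaling constraint without loss of regularity, and the constants do not depend on the widths.

Several limitations remain. An equivariant layer uses one flow for each block, so computing all of them directly can take time quadratic in $\dim\U$. The permutation symmetry is left to $\Phi$, and we do not claim that a fixed low-order permutation equivariant architecture can approximate every $\Phi$. Proposition~\ref{prop:key} allows skip connections, but the construction of $\Gamma_a$ uses the layered structure. We have not treated sign-flipping symmetries, and we report no experiments.

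\begin{thebibliography}{99}\small
\bibitem{cahill} J.~Cahill, J.~W.~Iverson and D.~G.~Mixon. Towards a bilipschitz invariant theory. \emph{Appl. Comput. Harmon. Anal.}, 2024.
\bibitem{dayan} A.~Dayan, Y.~Eitan and H.~Maron. On the expressive power of permutation-equivariant weight-space networks. \emph{ICML}, 2026. arXiv:2602.01083.
\bibitem{dym} N.~Dym, H.~Lawrence and J.~W.~Siegel. Equivariant frames and the impossibility of continuous canonicalization. \emph{ICML}, 2024.
\bibitem{fulton} W.~Fulton. \emph{Introduction to Toric Varieties}. Princeton University Press, 1993.
\bibitem{gonon} A.~Gonon, N.~Brisebarre, E.~Riccietti and R.~Gribonval. A rescaling-invariant Lipschitz bound based on path-metrics for modern ReLU network parameterizations. \emph{ICML}, 2025.
\bibitem{kalo} I.~Kalogeropoulos, G.~Bouritsas and Y.~Panagakis. Scale equivariant graph metanetworks. \emph{NeurIPS}, 2024.
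\bibitem{kim} B.~J.~Kim, M.~Kawano, Y.~Iwasawa and Y.~Matsuo. Neural dimensional analysis: foundations of dimensionless and scale-consistent computation. arXiv:2610.17969, 2026.
\bibitem{leroy} P.~Leroy, M.~Nurisso and F.~Vaccarino. Rescaling shapes the geometry and dynamics of learning in ReLU networks. arXiv:2612.06200, 2026.
\bibitem{leshno} M.~Leshno, V.~Ya.~Lin, A.~Pinkus and S.~Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. \emph{Neural Networks} 6, 1993.
\bibitem{luna} D.~Luna. Fonctions diff\'erentiables invariantes sous l'op\'eration d'un groupe r\'eductif. \emph{Ann. Inst. Fourier} 26, 1976.
\bibitem{mcshane} E.~J.~McShane. Extension of range of functions. \emph{Bull. Amer. Math. Soc.} 40, 1934.
\bibitem{navon} A.~Navon et al. Equivariant architectures for learning in deep weight spaces. \emph{ICML}, 2023.
\bibitem{neyshabur} B.~Neyshabur, R.~Salakhutdinov and N.~Srebro. Path-SGD: path-normalized optimization in deep neural networks. \emph{NeurIPS}, 2015.
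\bibitem{rs} R.~W.~Richardson and P.~J.~Slodowy. Minimum vectors for real reductive algebraic groups. \emph{J. London Math. Soc.} 42, 1990.
\bibitem{schwarz} G.~W.~Schwarz. Smooth functions invariant under the action of a compact Lie group. \emph{Topology} 14, 1975.
\bibitem{enorm} P.~Stock, B.~Graham, R.~Gribonval and H.~J\'egou. Equi-normalization of neural networks. \emph{ICLR}, 2019.
\bibitem{stock} P.~Stock and R.~Gribonval. An embedding of ReLU networks and an analysis of their identifiability. \emph{Constr. Approx.} 57, 2023.
\bibitem{tanaka} H.~Tanaka, D.~Kunin, D.~L.~K.~Yamins and S.~Ganguli. Pruning neural networks without any data by iteratively conserving synaptic flow. \emph{NeurIPS}, 2020.
\bibitem{quasi} V.-H.~Tran, A.~Nguyen, B.~Gu\'erand, T.~N.~Vo and T.~M.~Nguyen. Quasi-equivariant metanetworks. \emph{ICLR}, 2026. arXiv:2604.23720.
\bibitem{tran} V.-H.~Tran, T.~N.~Vo, T.~Tran-Huu, A.~T.~Nguyen and T.~M.~Nguyen. Monomial matrix group equivariant neural functional networks. \emph{NeurIPS}, 2024. arXiv:2409.11697.
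\bibitem{vo} T.~N.~Vo et al. Equivariant polynomial functional networks. \emph{ICML}, 2025. arXiv:2410.04213.
\bibitem{yomdin} Y.~Yomdin and G.~Comte. \emph{Tame Geometry with Application in Smooth Analysis}. Lecture Notes in Mathematics 1834, Springer, 2004.
\bibitem{zhou} A.~Zhou et al. Permutation equivariant neural functionals. \emph{NeurIPS}, 2023.
\end{thebibliography}

\appendix

\section{Proofs of the Estimates for Flows}

Write $z\preceq x$ if each $z_e$ lies between $0$ and $x_e$. The \emph{common part} $z$ of $x$ and $y$ is defined as follows. If $x_ey_e>0$, then $z_e$ is whichever of $x_e,y_e$ has the smaller absolute value, and otherwise $z_e=0$. Thus $z\preceq x$, $z\preceq y$ and
\[
|x_e-y_e|=|x_e-z_e|+|y_e-z_e|.
\]

\subsection{Proof of Proposition~\ref{prop:key}}\label{app:key}

We first bound the effect of shrinking weights by the path norm that is lost.

\begin{lemma}\label{lem:prune}
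Under the hypotheses of Proposition~\ref{prop:key}, if $z\preceq x$ and $m(x)\le r$, then
\[
|F(x)-F(z)|\le\ell\,\omega\!\left(\frac{m(x)-m(z)}{\ell}\right).
\]
\end{lemma}

\begin{proof}
Group the arrows by the level of their heads, giving level $\ell$ to a head equal to $o$. Suppose first that $x$ and $z$ differ only in the group of level $k$. Fix $\varepsilon>m(x)-m(z)$. We claim that $|F(x)-F(z)|\le\omega(\varepsilon)$.

By continuity, we may assume that every $x_e$ is nonzero. Indeed, multiply $x$ and $z$ by a number slightly below $1$, and then put the same small number in both wherever $x_e=0$. This preserves all the hypotheses. Now every $p_w(x)$ is positive. Define
\[
c_w=p_w(x)-p_w(z)\ge0,\qquad g_w=p_w(x)+c_w/\varepsilon,\qquad d_w=1/g_w.
\]
Then $c_o=0$ and $d_o=1$, so $d$ is a scaling.

For $w\ne o$, Eq.~\eqref{eq:rec} and $|z_e|\le|x_e|$ give
\[
\sum_{t(e)=w}|x_e|\,c_{s(e)}=p_w(x)-\sum_{t(e)=w}|x_e|\,p_{s(e)}(z)\le c_w.
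\]
Hence $\sum_{t(e)=w}|x_e|g_{s(e)}\le g_w$, which says that $\|(dx)_{\to w}\|_1\le1$. At the root, the same computation gives
\[
\|(dx)_{\to o}\|_1\le m(x)+\frac{m(x)-m(z)}{\varepsilon}\le r+1.
\]
Thus $dx\in D_{r+1}$. Since $dz\preceq dx$, also $dz\in D_{r+1}$.

An arrow $e$ in the group of level $k$ starts at the root or at a level below $k$. No changed arrow enters the recursion for $p_{s(e)}$, so $g_{s(e)}=p_{s(e)}(x)=p_{s(e)}(z)$. If $k<\ell$ and $w$ has level $k$, it follows that
\[
\|(dx-dz)_{\to w}\|_1=\frac1{g_w}\sum_{t(e)=w}(|x_e|-|z_e|)\,p_{s(e)}(x)=\frac{c_w}{g_w}\le\varepsilon.
\]
If $k=\ell$, the corresponding sum at the root is $m(x)-m(z)<\varepsilon$. All other rows of $dx-dz$ vanish. Therefore
\[
|F(x)-F(z)|=|F(dx)-F(dz)|\le\omega(\varepsilon),
\]
as claimed. Now let $\varepsilon$ decrease to $m(x)-m(z)$.

In general, pass from $x$ to $z$ by changing one group at a time. The path norm drops by nonnegative amounts $\varepsilon_1,\dots,\varepsilon_\ell$ whose sum is $m(x)-m(z)$. Hence $|F(x)-F(z)|\le\sum_k\omega(\varepsilon_k)$, and concavity proves the lemma.
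\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:key}]
As above, we may assume that $x$ and $y$ have no zero entries. Rescale $x$ by $d_w=1/p_w(x)$ and $y$ by $d_w=1/p_w(y)$. This changes none of $F$, $m$ and $\varphi$. Now $p_w(x)=p_w(y)=1$ for all $w$, so every non-root row of $x$ and $y$ has $\ell^1$-norm $1$. The rows of the flows are $q_w(x)x_{\to w}$ and $q_w(y)y_{\to w}$.

Let $z$ be the common part of $x$ and $y$. For a circuit $\gamma$, telescoping gives
\[
|x|^\gamma-|z|^\gamma\le\sum_{e\in\gamma}|x_e-z_e|\prod_{e'\in\gamma\setminus\{e\}}|x_{e'}|.
\]
Sum this over all circuits, and do the same for $y$. We obtain
\begin{equation}\label{eq:loss}
m(x)+m(y)-2m(z)\le\sum_w\Bigl(q_w(x)\,\|(x-z)_{\to w}\|_1+q_w(y)\,\|(y-z)_{\to w}\|_1\Bigr).
\end{equation}
The term $w=o$ equals $\|(\varphi(x)-\varphi(y))_{\to o}\|_1$.

For $w\ne o$, write $X=x_{\to w}$, $Y=y_{\to w}$, $q=q_w(x)$ and $q'=q_w(y)$. Both norms in the term $w$ equal $1-\|z_{\to w}\|_1=\frac12\|X-Y\|_1$. Since $X$ and $Y$ are unit vectors, we have the standard estimate
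\[
q\|X-Y\|_1\le\|qX-q'Y\|_1+|q-q'|\le2\|qX-q'Y\|_1,
\]
and the same bound for $q'\|X-Y\|_1$. So the term $w$ is at most $2\|(\varphi(x)-\varphi(y))_{\to w}\|_1$.

The right side of \eqref{eq:loss} is therefore at most $2\|\varphi(x)-\varphi(y)\|_1$. Apply Lemma~\ref{lem:prune} to the pairs $(x,z)$ and $(y,z)$. By concavity,
\[
|F(x)-F(y)|\le2\ell\,\omega\!\left(\frac{m(x)+m(y)-2m(z)}{2\ell}\right)\le2\ell\,\omega\!\left(\frac{\|\varphi(x)-\varphi(y)\|_1}{\ell}\right).\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:features}}\label{app:features}

\begin{proof}
For $a=(o,o)$ we have $\rho_a=1$ and $S_a=\varphi$, so (i) and (ii) are immediate. In proving these two parts, let $a=(u,v)$ with $u\neq v$.

\textbf{(i)} Read in $\Gamma$, the circuits $\gamma$ of $\Gamma_a$ are of three kinds:
\begin{itemize}
\item circuits of $\Gamma$ that do not contain both $u$ and $v$, for which we put $\kappa(\gamma)=0$;
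\item simple paths from $u$ to $v$, for which $\kappa(\gamma)=1$;
\item simple paths from $v$ to $u$, for which $\kappa(\gamma)=-1$.
\end{itemize}
To see this, record at which of $u,v$ a circuit enters and leaves the merged vertex. The arrows of the block $a$ are of the second kind. In each case, $|dU|^\gamma=\chi_a(d)^{\kappa(\gamma)}|U|^\gamma$. Hence
\begin{equation}\label{eq:S}
S_a(U)_e=\sign(U_e)\sum_{\gamma\ni e}\rho_a(U)^{1-\kappa(\gamma)}\,|U|^\gamma ,
\end{equation}
where $\gamma$ runs over the circuits of $\Gamma_a$. This also holds when $\rho_a(U)=0$, because then every term vanishes. Part (i) follows.

\textbf{(ii)} The paths of the third kind have total weight $q_vp_u$. A path of the second kind is an arrow of the block $a$ or contains $o$. Thus $\rho_a$ is bounded, coefficient by coefficient, by
\[
\hat\rho=\|U_a\|_1+q_up_v .
\]
If $u$ or $v$ is the root and $w$ is the other vertex, then $\rho_aq_vp_u=p_wq_w\le m$. Otherwise,
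\[
\rho_aq_vp_u\le p_u\|U_a\|_1q_v+(p_uq_u)(p_vq_v)\le m+m^2.
\]
Summing over the three kinds of circuits gives $m^a(dU)\le m+1+\rho_aq_vp_u\le(1+m)^2$.

\textbf{(iii)} Call $p_w$, $q_w$, $m$ and $\|U_a\|_1$ the \emph{basic quantities}. By \eqref{eq:rec},
\[
\max_{w\in\V_i}p_w\le M_1\cdots M_i,\qquad \sum_{w\in\V_i}q_w\le M_{i+1}\cdots M_L\quad(1\le i<L),\qquad m\le M_1\cdots M_L.
\]
Thus all basic quantities are at most $r$ on $K_r$.

Let $Z\preceq U\in K_r$ and $\delta=\|U-Z\|$. If $Z$ and $U$ differ only in layer $j$, the same recursions bound the decreases of the basic quantities, with the factor $M_j$ replaced by $\delta$. These decreases are at most $r\delta$. Changing one layer at a time shows that, in general, each basic quantity decreases by at most $Lr\delta$. A product of $k$ of them therefore decreases by at most $kLr^k\delta$.

If two polynomials in the $|U_e|$ have nonnegative coefficients, and the first is bounded by the second coefficient by coefficient, then the first decreases no more than the second. For $a\ne(o,o)$, we have such a bound of $\rho_a$ by $\hat\rho$, which is at most $2r^2$. By \eqref{eq:S}, we have such a bound of $\|S_a\|_1$ by
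\[
(L+1)\bigl(\hat\rho+\hat\rho\,m+\hat\rho^{\,2}q_vp_u\bigr).
\]
Likewise, $\|\varphi\|_1$ is bounded by $Lm$. So $\rho_a$, $\|S_a\|_1$ and $\|\varphi\|_1$ decrease by at most $CLr^2\delta$, $CL^2r^6\delta$ and $L^2r\delta$, respectively. The last bound covers $a=(o,o)$.

By (i), $S_a(Z)\preceq S_a(U)$, and hence $\|S_a(U)-S_a(Z)\|_1=\|S_a(U)\|_1-\|S_a(Z)\|_1$. Finally, let $Z$ be the common part of $U$ and $\tilde U$. Both $\|U-Z\|$ and $\|\tilde U-Z\|$ are at most $\|U-\tilde U\|$, so the triangle inequality proves (iii).
\end{proof}

\section{Proofs of the Classification Results}\label{app:main}

We use McShane's extension theorem \cite{mcshane}: a real function on a subset of a metric space with a concave modulus $\omega$ extends to the whole space with the same modulus. Since outputs carry the maximum norm, it applies to vector-valued maps coordinate by coordinate.

\subsection{Proof of Theorem~\ref{thm:main}}

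\begin{proof}
The definitions give
\begin{gather}
\rho_a(dU)=\chi_a(d)\rho_a(U),\qquad\psi_a(dU)=\psi_a(U),\label{eq:scale}\\
\rho_{\pi a}(\pi U)=\rho_a(U),\qquad\varphi^{\pi a}(\pi U)=\pi\varphi^a(U),\qquad\psi_{\pi a}(\pi U)=\pi\psi_a(U).\label{eq:perm}
\end{gather}

\textbf{Step 1: from $\Phi$ to $E^\Phi$.} By \eqref{eq:scale} and \eqref{eq:perm}, $E^\Phi$ is $G$-equivariant whenever $\Phi$ is $\Pm$-equivariant. Fix $r$, put $B=(L+1)(1+r)^2$, and let $A$ be the maximum of $|\Phi|$ on the ball $\|\psi\|_1\le B$. Proposition~\ref{prop:features} gives $|E^\Phi_a|\le A\rho_a$ on $K_r$. As $r$ is arbitrary, $E^\Phi_a$ is continuous at the zeros of $\rho_a$. It is continuous elsewhere because $\psi_a=S_a/\rho_a$.

Take $U,\tilde U\in K_r$, and write $\rho,\psi,S$ and $\tilde\rho,\tilde\psi,\tilde S$ for their features at $a$. If $\rho\tilde\rho=0$, then $|E_a^\Phi(U)-E_a^\Phi(\tilde U)|\le A|\rho-\tilde\rho|$. Otherwise,
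\begin{align*}
|E^\Phi_a(U)-E^\Phi_a(\tilde U)|&\le A|\rho-\tilde\rho|+\rho\,|\Phi_a(\psi)-\Phi_a(\tilde\psi)|,\\
\rho\,\|\psi-\tilde\psi\|_1&\le\|S-\tilde S\|_1+B|\rho-\tilde\rho|.
\end{align*}
Suppose that $\Phi$ is $\alpha$-H\"older with constant $\Lambda$ on the ball, where $0<\alpha\le1$. Then
\[
|E^\Phi_a(U)-E^\Phi_a(\tilde U)|\le A|\rho-\tilde\rho|+\Lambda\rho^{1-\alpha}\bigl(\|S-\tilde S\|_1+B|\rho-\tilde\rho|\bigr)^\alpha .
\]
By Proposition~\ref{prop:features}(iii), $E^\Phi$ is $\alpha$-H\"older on $K_r$. For $\alpha=1$, the bounds $A\le|\Phi(0)|+\Lambda B$ and $B\le CLr^2$ give statement (ii).

\textbf{Step 2: factoring each block.} Let $E$ be $G$-equivariant and of class $\mathcal C$. Then $E_a$ is invariant under $\ker\chi_a$, the group of scalings of $\Gamma_a$. We regard every $\Gamma_a$ as having depth $\ell=L+1$.

Each row of $\Gamma$ is contained in the union of at most two rows of $\Gamma_a$. Hence the row norm of $\Gamma$ is at most twice that of $\Gamma_a$. For a point of the set $D_{R+1}$ of $\Gamma_a$, all rows in $\Gamma$ have norm at most $1$, except possibly those at the root and at one hidden neuron. These two have norm at most $R+2$. This set is therefore contained in $K_{(R+2)^2}$.

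Let $\omega$ be a modulus of $E$ on $K_{(R+2)^2}$. Proposition~\ref{prop:key}, with the modulus $t\mapsto\omega(2t)$, gives
\begin{equation}\label{eq:blockest}
|E_a(x)-E_a(y)|\le2\ell\,\omega\!\left(\frac{2\|\varphi^a(x)-\varphi^a(y)\|_1}{\ell}\right)\qquad\text{if }m^a(x),m^a(y)\le R.
\end{equation}
Thus $f_a(\varphi^a(x))=E_a(x)$ defines a map $f_a$ on $\varphi^a(\U)$. Since $m^a\le\|\varphi^a\|_1$, it has a concave modulus on each bounded subset. In the H\"older and Lipschitz cases, that modulus is a multiple of $t^\alpha$ with the same $\alpha$ as for $E$.

\textbf{Step 3: extension.} For each integer $k\ge0$, restrict $f_a$ to $\|\psi\|_1\le k+1$ and extend it to a map $f_a^k$ on $\U$ by McShane's theorem. Put
\[
\Phi^0_a(\psi)=\sum_{k\ge0}\max\bigl(0,\,1-\bigl|\|\psi\|_1-k\bigr|\bigr)\,f^k_a(\psi).
\]
The coefficients form a locally finite Lipschitz partition of unity. So $\Phi^0$ is of class $\mathcal C$, and $\Phi_a^0\circ\varphi^a=E_a$. The average
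\[
\Phi_a(\psi)=\frac1{|\Pm|}\sum_{\pi\in\Pm}\Phi^0_{\pi a}(\pi\psi)
\]
is $\Pm$-equivariant and of class $\mathcal C$. It still satisfies $\Phi_a\circ\varphi^a=E_a$, because \eqref{eq:perm} gives
\[
\Phi^0_{\pi a}(\pi\varphi^a(x))=E_{\pi a}(\pi x)=E_a(x).
\]
If $\rho_a(U)>0$ and $\chi_a(d)=1/\rho_a(U)$, then
\[
E_a(U)=\rho_a(U)E_a(dU)=\rho_a(U)\Phi_a(\psi_a(U))=E^\Phi_a(U).
\]
Such $U$ are dense and both sides are continuous. Hence $E=E^\Phi$. In particular, $E_a$ vanishes wherever $\rho_a$ does.

\textbf{Step 4: statement (i).} Take $R=(1+r)^2$, so that $(R+2)^2\le36r^4$. By \eqref{eq:blockest} with $\omega(t)=\Lambda t$, the map $f_a$ is $4\Lambda$-Lipschitz on $\varphi^a(\{m^a\le R\})$. Extend it from this set with the same constant, and average over $\Pm$ as in Step 3. Averaging does not increase the constant. Since $m^{\pi a}(\pi x)=m^a(x)$, the resulting map satisfies $\Phi_a\circ\varphi^a=E_a$ on $\{m^a\le R\}$. In particular, $\Phi(0)=E(0)$.

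If $m(U)\le r$ and $\rho_a(U)>0$, then $m^a(dU)\le R$ by Proposition~\ref{prop:features}(ii). The computation in Step 3 gives $E_a(U)=E_a^\Phi(U)$. If $\rho_a(U)=0$, both sides vanish.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:inv}}

\begin{proof}
The flow $\varphi$ is $\Delta$-invariant and $\Pm$-equivariant. By Proposition~\ref{prop:features}(iii), it is $2L^2r$-Lipschitz on $K_r$. This proves the assertions about $f\circ\varphi$.

Conversely, apply Proposition~\ref{prop:key} to $I$ on $\Gamma$, noting that $D_{r+1}\subseteq K_{r+1}$. It defines $f$ on $\varphi(\U)$, with a modulus of the required type on bounded sets. In the Lipschitz case, the constant on $\varphi(\{m\le r\})$ is $2\Lambda$. Extend and average as in Steps 3 and 4 above.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:approx}}

\begin{proof}
Write $E=E^{\Phi^*}$ on $K_r$ by Theorem~\ref{thm:main}. The set
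\[
Y=\bigcup_a\psi_a\bigl(K_r\cap\{\rho_a>0\}\bigr)
\]
is bounded and $\Pm$-stable. On $K_r$ we have $|E^\Phi-E|\le2r^2\sup_Y|\Phi-\Phi^*|$. ReLU networks approximate continuous maps uniformly on compact sets \cite{leshno}. Averaging such a network over $\Pm$ gives a ReLU network and does not increase the error on $Y$. This proves the first assertion.

For the second, take $\Phi^*$ from Theorem~\ref{thm:main}(i). Choose one bias coordinate at each hidden neuron. Let $\Sigma$ be the set of weights with no zero entry whose chosen coordinates are $\pm1$. It has dimension $N-H$, and $\Delta\Sigma$ is dense in $\U$. Each $\psi_a$ is semialgebraic, $\Delta$-invariant and continuous on its domain. So $Y$ lies in the closure of $\bigcup_a\psi_a(\Sigma)$, and is a semialgebraic set of dimension at most $N-H$.

A bounded semialgebraic set of dimension $k$ is covered by $O(\delta^{-k})$ balls of radius $\delta$ \cite{yomdin}. Hence there is a $\Pm$-stable set $T\ni0$ of size $O(\delta^{-(N-H)})$ that has a point within $\ell^1$-distance $\delta$ of every point of $Y$. Define, coordinate by coordinate,
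\[
\Phi(\psi)=\min_{\tau\in T}\bigl(\Phi^*(\tau)+4\Lambda\|\psi-\tau\|_1\bigr).
\]
This is a ReLU network with $O(|T|)$ nonzero weights. It is $\Pm$-equivariant and $4\Lambda$-Lipschitz, and $\Phi(0)=\Phi^*(0)=E(0)$. On $Y$, we have $\Phi^*\le\Phi\le\Phi^*+8\Lambda\delta$ in each coordinate. Choose $\delta=\varepsilon/(16r^2(1+\Lambda))$ and apply Theorem~\ref{thm:main}(ii).
\end{proof}

\section{Proofs of the Comparison Results}\label{app:compare}

\subsection{Proof of Proposition~\ref{prop:local}}

\begin{proof}
Put $\Omega(t)=\sup\{|E(x)-E(y)|:\|x-y\|\le t\}$. By uniform continuity, $\Omega$ is finite and tends to $0$ as $t\to0$. Let $U$ and $\tilde U$ differ only in a block $b\ne a$. For $d\in\Delta$ and $k\ge1$, equivariance under $d^k$ gives
\[
\chi_a(d)^k\,|E_a(U)-E_a(\tilde U)|\le\Omega\bigl(\chi_b(d)^k\|U-\tilde U\|\bigr).
\]
If $b=(o,o)$, then $\chi_b=1$, and we choose $d$ with $\chi_a(d)>1$. Otherwise, $\log\chi_b$ is a nonzero linear form in $\log d$, and $\log\chi_a$ is not a positive multiple of it. We can then choose $d$ with $\chi_b(d)<1\le\chi_a(d)$. In both cases, letting $k\to\infty$ gives $E_a(U)=E_a(\tilde U)$.
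\end{proof}

\subsection{Proof of Theorem~\ref{thm:stack}}

\begin{proof}
Fix $v\in\V_2$. In any weight space, let $\mathcal Z$ be the subspace supported on the blocks $(o,o)$, $(o,v)$, and $(o,u)$, $(u,v)$ for $u\in\V_1$. Call a family $X(t)\in\mathcal Z$, indexed by $t\in\{0,1\}^{\V_1}$, \emph{additive} if there are vectors $\beta,\xi,\eta,\zeta$ such that
\[
X_{(o,o)}=\beta,\qquad X_{(o,u)}=t_u\xi,\qquad X_{(u,v)}=\eta,\qquad X_{(o,v)}=\|t\|_1\zeta\qquad(u\in\V_1).
\]
We claim that every layer $E$ allowed in the theorem maps additive families to additive families.

On $\mathcal Z$, we have $q_w=0$ for all hidden $w$, and $p_w=0$ for hidden $w\notin\V_1\cup\{v\}$. So $\rho_a=0$ for each block $a$ outside the list above. By Theorem~\ref{thm:main}, these blocks of the output vanish.

If a family of scalings has $\chi_a(d)=1$ and $dX\to X'$, then $E_a(X)=E_a(X')$ by continuity. Take $d_v=\varepsilon^2$ and $d_{u'}=\varepsilon$ for $u'\in\V_1\setminus\{u\}$, and let $\varepsilon\to0$. Three choices of $d_u$ give the following facts on $\mathcal Z$:
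\begin{itemize}
\item $d_u=\varepsilon$ shows that $E_{(o,o)}$ depends only on $X_{(o,o)}$;
\item $d_u=1$ shows that $E_{(o,u)}$ depends only on $X_{(o,u)}$ and $X_{(o,o)}$;
\item $d_u=\varepsilon^2$ shows that $E_{(u,v)}$ depends only on $X_{(u,v)}$ and $X_{(o,o)}$.
\end{itemize}
By permutation equivariance, these functions are the same for all $u$. Also, $E_{(o,u)}=0$ when $X_{(o,u)}=0$. So these blocks of $E(X(t))$ have the required form.

It remains to treat the block $(o,v)$. If $E$ is local, then $E_{(o,v)}$ is a positively homogeneous function of $X_{(o,v)}$, which suffices. Suppose that $E$ is differentiable, and fix $X_{(o,o)}$ and all $X_{(o,u)}$. Scaling $v$ shows that $E_{(o,v)}$ is positively homogeneous of degree one in the row $X_{\to v}$. Being differentiable at $X_{\to v}=0$, it is linear in that row. Hence $E_{(o,v)}(X(t))$ is the sum of the values obtained by keeping one block of the row and setting the others to zero.
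\begin{itemize}
\item If $(o,v)$ is kept, all $X_{(o,u)}$ can be scaled to zero. The value is $\|t\|_1\zeta_0$, with $\zeta_0$ independent of $t$.
\item If $(u,v)$ is kept, all $X_{(o,u')}$ with $u'\ne u$ can be scaled to zero. The value is $0$ if $t_u=0$, since then $\rho_{(o,v)}=0$. If $t_u=1$, it is a vector $\zeta_1$ independent of $u$ and $t$.
\end{itemize}
The sum is $\|t\|_1(\zeta_0+\zeta_1)$, which proves the claim.

Now define the target. For $v'\in\V_2$, let $\mu_1\ge\mu_2$ be the two largest of the numbers $\|U_{(o,u)}\|_1\|U_{(u,v')}\|_1$, $u\in\V_1$, counted with multiplicity. Let every coordinate of $E^*_{(o,v')}(U)$ be $\mu_1-2\mu_2$, and let all other blocks of $E^*$ be zero. This map is $G$-equivariant and locally Lipschitz.

Take an additive family in $\U$ with $\|\xi\|_1=\|\eta\|_1=1$, $\beta=0$ and $\zeta=0$. Let $U^j=X(t)$ for some $t$ with $\|t\|_1=j$, where $j=1,2$. A coordinate of $E^*_{(o,v)}$ equals $1$ at $U^1$ and $-1$ at $U^2$, and the other blocks of $E^*$ vanish at both inputs. By the claim, the same coordinate of $F$ takes values $c$ and $2c$ for some $c\in\R$. Since $\max(|c-1|,|2c+1|)\ge1$ for every $c$, the theorem follows.
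\end{proof}

\end{document}
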